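\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Moduli of Newton Differentiability for\\ Unilateral and Bilateral Obstacle Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We quantify the Newton differentiability from $L^p(\Omega)$ to $H_0^1(\Omega)$ of the solution map of the obstacle problem, which Christof and Wachsmuth established without a rate. The bounded open set $\Omega\subset\R^d$ and the two measurable obstacles are arbitrary. At every load, the modulus of Newton differentiability satisfies a Dini estimate whose constant is independent of the load and the obstacles. For $p>d$, this is a square-Dini estimate. After almost every constant shift of the load, the solution map is semismooth of order $1/2$ if $p>3d/2$, and of every order below $((d+2)p-2d)/(2d(p+1))$ if $\max(1,2d/(d+2))<p\le 3d/2$. Examples show that all of these thresholds are optimal. As an application, we show that the semismooth Newton method for box-constrained $H_0^1(\Omega)$-controls converges locally $q$-quadratically in function space for a prevalent set of desired states.
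\end{abstract}

\section{Introduction and summary of results}\label{sec:1}

We study the size of the Newton remainder of the solution map $S\colon H^{-1}(\Omega)\to H_0^1(\Omega)$, $u\mapsto y$, of
\begin{equation}\label{eq:VI}\tag{VI}
y\in K,\qquad \dual{-\Delta y-u}{v-y}\ge0\quad\forall v\in K .
\end{equation}
The set $\Omega\subset\R^d$ is open and bounded, the obstacles $\psi,\phi\colon\Omega\to[-\infty,\infty]$ are measurable, and $K:=\{v\in H_0^1(\Omega)\mid\psi\le v\le\phi\text{ a.e.}\}$ is nonempty. Given a generalized derivative $DS$, the \emph{modulus of Newton differentiability} at $u$ is
\begin{equation}\label{eq:omega}
\omega_p(u;t):=\sup\Big\{\tfrac1t\|S(u+h)-S(u)-Gh\|_{H_0^1}\;\Big|\;\|h\|_{L^p}\le t,\ G\in DS(u+h)\Big\}.
\end{equation}
We call $p$ \emph{admissible} if $\max(1,2d/(d+2))<p\le\infty$, and we put
\[
\beta_p:=\frac12+\frac1d-\frac1p .
\]
Christof and Wachsmuth \cite[Theorems 4.4, 6.20]{CW} proved that $\omega_p(u;t)\to0$ as $t\to0$ for $u\in L^p(\Omega)$. Their result covers all admissible $p$ if $\phi\equiv\infty$, and $p>\max(1,d/2)$ for two regular, strictly separated obstacles. It rests on a compactness argument and gives no information on the speed of convergence. We supply this information, for a derivative $DS$ that contains both derivatives used in \cite{CW}.

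First, we prove that
\begin{equation}\label{eq:introDini}
\int_0^\infty\omega_p(u;t)^r\,\frac{\mathrm dt}{t}\le C(\Omega,p,r),\qquad
\begin{cases}r=2&\text{if }p>d,\\ r>1/\beta_p&\text{if }p\le d,\end{cases}
\end{equation}
for \emph{all} loads $u\in H^{-1}(\Omega)$, \emph{all} obstacles, and all admissible $p$ (Theorem~\ref{th:Dini}). This implies the two theorems of \cite{CW}. It also shows that $\omega_p(u;\cdot)$ exceeds $\eps$ on at most $C\eps^{-r}$ dyadic scales, whatever the data.

Second, we prove that, for every $u$ and almost every $\sigma\in\R$,
\begin{equation}\label{eq:introOrder}
\omega_p(u+\sigma;t)=O(t^\alpha),\qquad
\begin{cases}\alpha=1/2&\text{if }p>3d/2,\\ \alpha<\beta_p/(1+1/p)&\text{if }p\le 3d/2,\end{cases}
\end{equation}
and we bound the Hausdorff dimension of the set of shifts at which lower orders fail (Theorem~\ref{th:order}).

The thresholds for $r$ and $\alpha$ cannot be improved, even on a ball with constant obstacles and bounded loads (Theorem~\ref{th:sharp}). We do not decide the borderline cases $r=1/\beta_p$ and $\alpha=\beta_p/(1+1/p)$ in the second lines of \eqref{eq:introDini} and \eqref{eq:introOrder}.

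Let us relate these results to the literature. A bound $\omega_p=O(t^\alpha)$ is the remainder estimate of semismoothness of order $\alpha$. It turns the superlinear convergence of Newton's method into convergence of order $1+\alpha$ \cite{QS}. For superposition operators, such bounds are known under growth conditions on the measure of almost active sets \cite{Ulbrich}. For \eqref{eq:VI}, directional differentiability goes back to Mignot \cite{Mignot}, generalized derivatives were computed in \cite{RU,RW}, and Newton differentiability was obtained in \cite{CW0,CW}. Later work treats quasi-variational inequalities \cite{ACHP}, measure-valued loads in one dimension \cite{CPU}, and the directional differentiability of the bilateral parabolic problem \cite{BC}. As far as we know, this line of research has not produced a rate for \eqref{eq:omega}. Quantitative perturbation results do exist in free boundary theory. Blank \cite{Blank} and Blank and LeCrone \cite{BL} estimate the change of the contact set, and Serfaty and Serra \cite{SS} obtain second-order expansions along smooth families of obstacles. These papers need a nondegenerate right-hand side, and \cite{SS} also needs a regular free boundary. We assume neither. The order $1/2$ in \eqref{eq:introOrder} is nevertheless the one that occurs at a smooth nondegenerate free boundary.

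Our proofs bound the Newton remainder by the cost of an approximate barrier. This cost is convex and monotone in the perturbation, so a dyadic resolvent decomposition reduces arbitrary $L^p$-perturbations to constant ones. Several ingredients are classical: Kato's inequality (cf.\ \cite{BP}), balayage, real interpolation, and the differentiation of a rescaled energy in the spirit of Weiss \cite{Weiss}. The idea of discarding a null set of parameters in a monotone family is taken from the theory of generic regularity \cite{FRS,Monneau}. The monotonicity of contact sets was used for generalized derivatives in \cite{RU}.

The paper is organized as follows. Sections~\ref{sec:2} and~\ref{sec:3} contain notation and preliminaries, including the definition of $DS$. Section~\ref{sec:4} develops the barrier estimates. The two main theorems are proved in Sections~\ref{sec:5} and~\ref{sec:6}, and their optimality in Section~\ref{sec:7}. Section~\ref{sec:8} proves generic quadratic convergence of the algorithm in \cite[section 7]{CW}.

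\section{Notation and basic concepts}\label{sec:2}

We write $V:=H_0^1(\Omega)$ and $V^*:=H^{-1}(\Omega)$. The inner product and norm of $V$ are $(v,z):=\int\nabla v\cdot\nabla z$ and $\|\cdot\|$, and the dual norm is $\|\cdot\|_*$. Integrals without further specification are Lebesgue integrals over $\Omega$. The cones of nonnegative elements are $V_+$ and $V^*_+$, and $v^\pm:=\max(\pm v,0)$. Real numbers are identified with constant functions. For admissible $p$, the space $L^p=L^p(\Omega)$ embeds into $V^*$. For $\kappa\ge0$, we set
\[
a_\kappa(v,z):=(v,z)+\kappa\int vz,\qquad [v]_\kappa:=a_\kappa(v,v)^{1/2}.
\]

Elements of $V$ are identified with their quasi-continuous representatives. Relations between sets are understood up to capacity zero. For quasi-open $O\subset\Omega$, let $V(O)$ be the space of all $v\in V$ that vanish quasi-everywhere outside $O$. For $f\in V^*$, let $R_O^\kappa f\in V(O)$ solve $a_\kappa(R_O^\kappa f,v)=\dual fv$ for all $v\in V(O)$. We put
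\[
\tau_O^\kappa:=R_O^\kappa1,\qquad b_O^\kappa:=1-(\kappa-\Delta)\tau_O^\kappa\in V^*,\qquad T_\kappa:=\int\tau_\Omega^\kappa ,
\]
and omit the superscript when $\kappa=0$. We use the following standard facts; see \cite{BB,RW} and, for the description of ideals, \cite{Stollmann}.
\begin{itemize}
\item The lattice operations on $V$ are continuous and weakly sequentially continuous, and $\nabla v=0$ a.e.\ on $\{v=0\}$.
\item Every $\mu\in V_+^*$ is a Radon measure that vanishes on sets of capacity zero, and $\dual\mu v=\int v\dd\mu$. Restrictions of $\mu$ to measurable sets belong to $V^*_+$.
\item A subspace $W\subset V$ is an \emph{ideal} if $v\in V$, $z\in W$, and $|v|\le|z|$ imply $v\in W$. The closed ideals are exactly the spaces $V(O)$ with $O$ quasi-open, and $O=\{\tau_O>0\}$. In particular, $V(O)\subset V(O')$ if and only if $O\subset O'$.
\end{itemize}

Testing with $(R_O^\kappa f-g)^\pm$ gives the \emph{comparison principle}. If $g\in V_+$ and $a_\kappa(g,v)\ge\dual fv$ for all $0\le v\in V(O)$, then $g\ge R_O^\kappa f$. If $g\in V(O)$ satisfies the reverse inequalities, then $g\le R_O^\kappa f$. Hence, for $f\ge0$, the function $R_O^\kappa f$ is nonnegative, increases with $O$, and decreases with $\kappa$. Comparison with the resolvent on $\R^d$ and Young's inequality give
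\begin{equation}\label{eq:resolvent}
\|R_\Omega^\kappa f\|_{L^q}\le C\kappa^{-1+\frac d2(\frac1p-\frac1q)}\|f\|_{L^p}
\qquad\text{for }\kappa>0,\quad 1\le p\le q\le\infty,\quad \tfrac1p-\tfrac1q<\tfrac2d .
\end{equation}

\begin{lemma}[subsolutions and balayage]\label{lem:bal}\leavevmode
\begin{enumerate}
\item Let $g\in V_+$ and $f\in V_+^*$. If $a_\kappa(g,v)\le\dual fv$ holds for all $0\le v\in V(\{g>0\})$, then it holds for all $v\in V_+$.
\item For quasi-open sets $O\subset O'$, we have $0\le b_O^\kappa\le b_O$, $\ b_O^\kappa(O)=0$, $\ \one_{\Omega\setminus O'}b_O^\kappa\le b_{O'}^\kappa$, and
\begin{equation}\label{eq:torsion}
[\tau_{O'}^\kappa-\tau_O^\kappa]_\kappa^2=\int(\tau_{O'}^\kappa-\tau_O^\kappa)=\dual{b_O^\kappa-b_{O'}^\kappa}{\tau_\Omega^\kappa}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For $v\in V_+$ and $v_n:=\min(v,ng)$, we have
\[
\dual fv\ge\dual f{v_n}\ge a_\kappa(g,v_n)\ge\int_{\{v<ng\}}\nabla g\cdot\nabla v+\kappa\int gv_n\to a_\kappa(g,v).
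\]
This proves (i). By (i), the operator $\mathcal B_O^\kappa:=\Id-(\kappa-\Delta)R_O^\kappa$ maps $V^*_+$ into itself. It annihilates $(\kappa-\Delta)V(O)$ and fixes every functional that vanishes on $V(O)$. Thus $b_O^\kappa=\mathcal B_O^\kappa1\ge0$, and $\dual{b_O^\kappa}{\tau_O}=0$ gives $b_O^\kappa(O)=0$. Applying $\mathcal B_O^0$ and $\mathcal B_{O'}^\kappa$ to $1=b_O^\kappa+(\kappa-\Delta)\tau_O^\kappa$ yields
\[
b_O=b_O^\kappa+\kappa\mathcal B_O^0\tau_O^\kappa,\qquad
b_{O'}^\kappa=\one_{\Omega\setminus O'}b_O^\kappa+\mathcal B_{O'}^\kappa(\one_{O'}b_O^\kappa),
\]
and hence the remaining inequalities. Finally, \eqref{eq:torsion} follows by testing the equations for $\tau_O^\kappa$, $\tau_{O'}^\kappa$, and $\tau_\Omega^\kappa$.
\end{proof}

\section{Preliminaries on the obstacle problem}\label{sec:3}

\begin{assumption}[standing assumptions for Sections~\ref{sec:3} to~\ref{sec:6}]
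The set $\Omega\subset\R^d$, $d\ge1$, is nonempty, open, and bounded. The obstacles $\psi,\phi\colon\Omega\to[-\infty,\infty]$ are measurable, and $K\ne\emptyset$.
\end{assumption}

The map $S\colon V^*\to V$ is well defined and nonexpansive \cite[Proposition 3.2]{CW}. We put
\[
\lambda(u):=-\Delta S(u)-u,\qquad C_\pm(u):=\{v\in V_+\mid S(u)\pm v\in K\}.
\]
The sets $C_\pm(u)$ are closed and convex. They are also solid: with $v$ they contain all $z\in V$ with $0\le z\le v$. The closure of $\{v\in V\mid |v|\in\R_+C_\pm(u)\}$ is therefore a closed ideal, which we write as $V(O_\pm(u))$. If $S(u)$, $\psi$, and $\phi$ are continuous, then $O_+(u)=\{S(u)<\phi\}$ and $O_-(u)=\{S(u)>\psi\}$. By \eqref{eq:VI},
\begin{equation}\label{eq:sign}
\pm\dual{\lambda(u)}v\ge0\qquad\text{for }0\le v\in V(O_\pm(u)).
\end{equation}
The \emph{inactive set} is $I(u):=O_+(u)\cap O_-(u)$. Taking minima of approximating sequences shows that $C_+(u)\cap C_-(u)$ spans a dense subspace of $V(I(u))$. The set $\Omega_K:=O_+(u)\cup O_-(u)$ does not depend on $u$, since $V(\Omega_K)$ is the closed ideal generated by $K-K$.

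As $K$ is a lattice, the increment $w:=S(u+h)-S(u)$ satisfies
\begin{equation}\label{eq:increment}
w^\pm\in C_\pm(u)\cap C_\mp(u+h),\qquad -\Delta w=h+\lambda(u+h)-\lambda(u).
\end{equation}
If $h\ge0$, testing with $w^-$ gives $w\ge0$. So $S(u)$ and $O_-(u)$ increase with $u$, and $O_+(u)$ decreases.

The multiplier $\lambda(u)$ need not be a measure. In place of its total variation, we use the functional $j_u\colon V_+\to[0,\infty]$ defined by
\[
j_u(v):=\sup\{\dual{\lambda(u)}z\mid z\in V,\ |z|\le v\}\quad\text{if }v\in V(\Omega_K),\qquad j_u(v):=\infty\quad\text{otherwise}.
\]
It is monotone and positively homogeneous. Using the truncation $\max(-v,\min(z,v))$, one sees that it is additive and lower semicontinuous. Hence $\{v\mid j_u(|v|)=0\}$ is a closed ideal $V(J(u))$. It is the largest ideal in $V(\Omega_K)\cap\ker\lambda(u)$, and $I(u)\subset J(u)$ by \eqref{eq:sign}.

\begin{definition}[Newton derivative]\label{def:DS}
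The set $DS(u)$ consists of all bounded linear maps $G\colon V^*\to V$ such that $\hat G:=G(-\Delta)$ is self-adjoint in $V$, satisfies $0\le\hat G\le\Id$ in the sense of quadratic forms, is the identity on $V(I(u))$, and has its range in $V(J(u))$.
\end{definition}

From now on, $\omega_p$ is defined by \eqref{eq:omega} with this $DS$.

\begin{lemma}[elements of $DS$]\label{lem:DS}
The set $DS(u)$ contains $R_O$ for all quasi-open $O$ with $I(u)\subset O\subset J(u)$. It also contains the strong-weak Bouligand differential $\partial_B^{sw}S(u)$, that is, all weak operator limits of G\^ateaux derivatives $S'(u_n)$ with $u_n\to u$ in $V^*$.
\end{lemma}

\begin{proof}
The first claim holds because $R_O(-\Delta)$ is the orthogonal projection onto $V(O)$.

Let $G$ be a limit of derivatives $S'(u_n)$. By \cite[Proposition 3.4]{CW}, $S'(u_n)(-\Delta)$ is the projection onto the critical cone, i.e., the intersection of $\ker\lambda(u_n)$ with the tangent cone of $K$ at $S(u_n)$. At a G\^ateaux point, this cone is a subspace. It contains $V(I(u_n))$. Every tangent direction $v$ satisfies $v^\pm\in V(O_\pm(u_n))$, so the subspace equals $V(I(u_n))$. Thus $\hat G$ is the weak operator limit of the orthogonal projections $\hat G_n$ onto $V(I(u_n))$. In particular, it is self-adjoint with $0\le\hat G\le\Id$.

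If $c\in C_+(u)\cap C_-(u)$, then $(c-|S(u_n)-S(u)|)^+\in C_+(u_n)\cap C_-(u_n)$ converges to $c$. Hence $\hat Gc=c$, and $\hat G=\Id$ on $V(I(u))$.

Finally, let $x\in V$ and $v_n:=\hat G_nx\rightharpoonup v:=\hat Gx$. Then $v\in V(\Omega_K)$. If $|z|\le|v|$, the functions $z_n:=\max(-|v_n|,\min(z,|v_n|))\in V(I(u_n))$ converge weakly to $z$. Therefore $\dual{\lambda(u)}z=\lim\dual{\lambda(u_n)}{z_n}=0$, and $v\in V(J(u))$.
\end{proof}

The derivative in \cite[Theorem 4.4]{CW} is $\partial_B^{sw}S$. In \cite[Theorem 6.20]{CW}, one has $\Omega_K=\Omega$, and the derivative consists of the maps $R_O$ with $O$ open and $I(u)\subset O\subset\Omega\setminus\operatorname{supp}\lambda(u)$. Both are thus contained in $DS$.

\begin{lemma}[splitting of the remainder]\label{lem:split}
Let $u,h\in V^*$, $w:=S(u+h)-S(u)$, and $G\in DS(u+h)$. Then
\[
\|\lambda(u)\|_{V(I(u+h))^*}\le\|w-Gh\|\le\dist\big(w,V(I(u+h))\big)+\|\lambda(u)\|_{V(J(u+h))^*}.
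\]
\end{lemma}

\begin{proof}
We have $(Gf,v)=\dual f{\hat Gv}$ for $f\in V^*$ and $v\in V$. This gives $G\lambda(u+h)=0$ and, with \eqref{eq:increment},
\[
(w-Gh,v)=((\Id-\hat G)w,v)-\dual{\lambda(u)}{\hat Gv}\qquad\forall v\in V .
\]
Both estimates now follow from Definition~\ref{def:DS}.
\end{proof}

\begin{lemma}[Kato inequality]\label{lem:Kato}
Let $u\in V^*$, let $h\in L^p$ with $p$ admissible, and put $w:=S(u+h)-S(u)$. If $v\in V_+$ satisfies $v\le2|w|$ or $v\in V(J(u+h))$, then
\begin{equation}\label{eq:Kato}
(|w|,v)+j_u(v)\le\int|h|v .
\end{equation}
\end{lemma}

\begin{proof}
Let $0\le v\in V(\{w^\pm>0\})$. By \eqref{eq:sign} and \eqref{eq:increment}, we have $j_u(v)=\pm\dual{\lambda(u)}v$ and $\pm\dual{\lambda(u+h)}v\le0$. Hence
\begin{equation}\label{eq:Kato1}
(|w|,v)=(w^\pm,v)=\pm(w,v)\le\int h^\pm v-j_u(v).
\end{equation}
If $0\le v\le2|w|$, then $v=\min(v,2w^+)+\min(v,2w^-)$, and \eqref{eq:Kato} follows by addition.

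By \eqref{eq:Kato1} and Lemma~\ref{lem:bal}(i), the functionals $\mu_\pm:=h^\pm+\Delta w^\pm$ are nonnegative. Their difference is $\lambda(u)-\lambda(u+h)$. For $|z|\le v\in V(J(u+h))$, we obtain
\[
\dual{\lambda(u)}z=\dual{\mu_+-\mu_-}z\le\dual{\mu_++\mu_-}v=\int|h|v-(|w|,v).
\]
Taking the supremum over $z$ gives \eqref{eq:Kato}.
\end{proof}

\section{Auxiliary results on approximate barriers}\label{sec:4}

In this section, $u\in V^*$ is fixed, $j:=j_u$, and $C_\pm:=C_\pm(u)$. No constant depends on $u$, $\psi$, or $\phi$.

\begin{definition}[barriers and their cost]\label{def:barrier}
A triple $(c,\mu,\eps)\in V_+\times V_+^*\times[0,\infty)$ is a \emph{$\kappa$-barrier} for $f\in V^*$ if
\[
\dual fv\le a_\kappa(c,v)+j(v)+\dual\mu v+\eps[v]_\kappa\qquad\forall v\in V_+ .
\]
We define three costs,
\[
\Gamma_\pm(c,\mu):=\begin{cases}\sup_{v\in C_\pm}\dual\mu v&\text{if }c\in C_\pm,\\ \infty&\text{otherwise,}\end{cases}
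\qquad
\Gamma_0(c,\mu):=\begin{cases}j(c)&\text{if }\mu=0,\\ \infty&\text{otherwise,}\end{cases}
\]
and set
\begin{align*}
E^\kappa(f)&:=\max_{i\in\{+,-,0\}}\ \inf\big\{\eps^2+\Gamma_i(c,\mu)\mid(c,\mu,\eps)\text{ is a $\kappa$-barrier for }f\big\},\\
e_p(t)&:=\sup\big\{E^0(f)^{1/2}\mid\|f\|_{L^p}\le t\big\}.
\end{align*}
\end{definition}

The barrier inequality is preserved under convex combinations, and each $\Gamma_i$ is convex. So $E^\kappa$ is convex. It is nondecreasing in $f$, and $E^\kappa(0)=0$. A change of $f$ by $g$ can be absorbed by adding $\|g\|_*$ to $\eps$, which gives
\begin{equation}\label{eq:Lip}
E^\kappa(f+g)^{1/2}\le E^\kappa(f)^{1/2}+\|g\|_* .
\end{equation}
In particular, $e_p(t)\le Ct$ for admissible $p$.

\begin{proposition}[barrier estimate]\label{prop:barrier}
For all admissible $p$ and $t>0$, it holds that $t\,\omega_p(u;t)\le11\,e_p(2t)$.
\end{proposition}

\begin{proof}
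Let $\|h\|_{L^p}\le t$ and $w:=S(u+h)-S(u)$. Let $(c,\mu,\eps)$ be a $0$-barrier for $2|h|$. We multiply \eqref{eq:Kato} by $k\in\{1,2\}$ and use the barrier inequality. For all $v$ as in Lemma~\ref{lem:Kato}, this gives $j(v)<\infty$ and
\begin{equation}\label{eq:key}
(k|w|-c,v)+(k-1)j(v)\le\dual\mu v+\eps\|v\| .
\end{equation}
We estimate the two terms in the upper bound of Lemma~\ref{lem:split}.

\emph{The distance term.} Suppose that $\Gamma:=\Gamma_+(c,\mu)<\infty$, and put $g_k:=(kw^+-c)^+$. Since $0\le g_k\le kw^+$, we have $g_k/k\in C_+$. Choosing $v=g_k$ in \eqref{eq:key} gives $\|g_k\|^2\le k\Gamma+\eps\|g_k\|$, so $\|g_k\|\le\eps+\sqrt{k\Gamma}$. Now consider
\[
\zeta:=w^+-g_2+g_1=\min\big(w^+,(c-w^+)^+\big).
\]
Where $\zeta>0$, we have $S(u)\le S(u+h)-\zeta$ and $S(u+h)+\zeta\le S(u)+c$. As $c\in C_+$, it follows that $S(u+h)\pm\zeta\in K$, so $\zeta\in V(I(u+h))$. Therefore
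\[
\dist\big(w^+,V(I(u+h))\big)\le\|g_1\|+\|g_2\|\le4(\eps^2+\Gamma)^{1/2}.
\]
The same argument applies to $w^-$ and $\Gamma_-$. Taking infima over the barriers, we get $\dist(w,V(I(u+h)))\le8e_p(2t)$.

\emph{The multiplier term.} Suppose that $\mu=0$ and $j(c)<\infty$, and let $W:=V(J(u+h))$. By additivity and \eqref{eq:Kato}, $j$ extends from $W\cap V_+$ to a bounded linear functional on $W$. Let $z\in W$ be its Riesz representative. Then $z\ge0$, because $-\|z^-\|^2=j(z^-)\ge0$. Moreover, $\dual{\lambda(u)}v\le j(|v|)\le\|z\|\|v\|$ for $v\in W$.

Put $g:=(2|w|-c)^+$ and $\xi:=(c-2|w|)^+$. Choosing $k=2$ and $v=g$ in \eqref{eq:key} gives $\|g\|\le\eps$. Choosing $k=2$ and $v:=(z-\xi)^+\in W$ gives
\[
\|v\|^2=(z-\xi,v)\le\eps\|v\|-(g,v)\le2\eps\|v\| .
\]
Since $z\le\xi+v\le c+v$, it follows that
\[
\|z\|^2=j(z)\le j(c)+(z,v)\le j(c)+2\eps\|z\| .
\]
Thus $\|z\|\le3(\eps^2+j(c))^{1/2}$, and $\|\lambda(u)\|_{W^*}\le3e_p(2t)$. Lemma~\ref{lem:split} now yields the claim.
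\end{proof}

The next lemma converts barriers for constant loads and the operator $\kappa-\Delta$ into barriers for variable loads and the operator $-\Delta$.

\begin{lemma}[transfer of barriers]\label{lem:transfer}
If $s>0$ and $f\in L^\infty$ satisfy $0\le f\le s$, then $E^0(-\Delta R_\Omega^\kappa f)\le E^\kappa(s)$.
\end{lemma}

\begin{proof}
Let $(c,\mu,\eps)$ be a $\kappa$-barrier for $s$, and put $\ell:=j+\mu$. Let $\xi$ minimize $\frac12[v]_\kappa^2+\ell(v)-\int fv$ over $V_+$. Since $\ell$ is additive and positively homogeneous,
\begin{equation}\label{eq:EL}
\int fv\le a_\kappa(\xi,v)+\ell(v)\quad\forall v\in V_+,\qquad\text{with equality if }v\le\xi .
\end{equation}
For $v=(\xi-R_\Omega^\kappa f)^+$, the equality gives $[v]_\kappa^2=-\ell(v)\le0$. Hence $\xi\le R_\Omega^\kappa f$. For $v=(\xi-c)^+$, it gives
\[
[v]_\kappa^2=\int fv-\ell(v)-a_\kappa(c,v)\le\eps[v]_\kappa .
\]
Hence $\|(\xi-c)^+\|\le\eps$. For all $v\in V_+$, we conclude that
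\[
(R_\Omega^\kappa f,v)=\int(f-\kappa R_\Omega^\kappa f)v\le\int(f-\kappa\xi)v\le(\xi,v)+\ell(v)\le(\min(\xi,c),v)+\ell(v)+\eps\|v\| .
\]
So $(\min(\xi,c),\mu,\eps)$ is a $0$-barrier for $-\Delta R_\Omega^\kappa f$. None of the costs $\Gamma_i$ increases when $c$ is replaced by $\min(\xi,c)$.
\end{proof}

For $n\ge0$, we set $\kappa_n:=4^n-1$ and $\gamma_n:=1/((n+1)(n+2))$. Then $\sum_n\gamma_n=1$, and \eqref{eq:resolvent} gives
\begin{equation}\label{eq:T}
T_{\kappa_n}\le C4^{-n}.
\end{equation}

\begin{proposition}[reduction to constant perturbations]\label{prop:dyadic}
For admissible $p>d/2$, there is $C>0$ such that
\[
e_p(t)^2\le\sum_{n=0}^\infty\gamma_n\,E^{\kappa_n}\big(C\,2^{nd/p}\,t/\gamma_n\big)\qquad\forall t>0 .
\]
\end{proposition}

\begin{proof}
By monotonicity, it suffices to consider $f\ge0$ with $\|f\|_{L^p}\le t$. Let $f_n:=(\kappa_{n+1}-\kappa_n)R_\Omega^{\kappa_{n+1}}f$. Then $0\le f_n\le C2^{nd/p}t$ by \eqref{eq:resolvent}. The resolvent identity gives $R_\Omega^{\kappa_n}f-R_\Omega^{\kappa_{n+1}}f=R_\Omega^{\kappa_n}f_n$. Since $R_\Omega^\kappa f\to0$ in $V$ as $\kappa\to\infty$, we obtain
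\[
f=\sum_{n=0}^\infty\gamma_n(-\Delta)R_\Omega^{\kappa_n}(f_n/\gamma_n)\qquad\text{in }V^*.
\]
The function $E^0$ is convex and continuous and vanishes at $0$. The claim thus follows from Lemma~\ref{lem:transfer}.
\end{proof}

Small exponents will be reached by interpolation.

\begin{lemma}[interpolation]\label{lem:interp}
Let $p<q<\infty$ be admissible, with $q\le2$ if $d=1$, and let $0<\theta<\beta_p/\beta_q$. Then there is $C>0$ such that
\[
e_p(t)\le e_q(C\eta^{\theta-1}t)+C\eta^\theta t\qquad\forall t>0,\ \eta\in(0,1].
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Lip}, it suffices to write each $f$ with $\|f\|_{L^p}\le1$ as $f_1+f_2$ with $\|f_1\|_{L^q}\le C\eta^{\theta-1}$ and $\|f_2\|_*\le C\eta^\theta$.

Let $d\ge2$, and define $p_0<p$ by $1/p=(1-\theta)/p_0+\theta/q$. Then $(1-\theta)\beta_{p_0}=\beta_p-\theta\beta_q>0$, so $p_0$ is admissible. For $f_1:=f\one_{\{|f|\le L\}}$, we have $\|f_1\|_{L^q}\le L^{1-p/q}$ and $\|f-f_1\|_{L^{p_0}}\le L^{1-p/p_0}$. It remains to choose $L$ with $L^{p/q-p/p_0}=\eta$.

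Let $d=1$, and put $f_1:=\kappa R_\Omega^\kappa f$ and $f_2:=-\Delta R_\Omega^\kappa f$. By \eqref{eq:resolvent}, we have $\|f_1\|_{L^q}\le C\kappa^{(\beta_q-\beta_p)/2}$ and $\|f_2\|_*^2\le\int fR_\Omega^\kappa f\le C\kappa^{-\beta_p}$. Here we choose $\kappa=\eta^{-2/\beta_q}$.
\end{proof}

\section{A uniform Dini estimate at every load}\label{sec:5}

For constant perturbations, barriers can be obtained from three auxiliary minimization problems. Their costs are derivatives of bounded monotone quantities.

\begin{lemma}[constant perturbations]\label{lem:Weiss}
For all $u\in V^*$ and $\kappa\ge0$, it holds that $\int_0^\infty E^\kappa(s)s^{-3}\dd s\le\frac32T_\kappa$.
\end{lemma}

\begin{proof}
Fix $i\in\{+,-,0\}$. If $i=\pm$, let $\Psi$ be $0$ on the closed convex set $D:=\{v\in V\mid v^+\in C_\pm\}$ and $\infty$ elsewhere. If $i=0$, let $\Psi$ be $j$ on $V_+$ and $\infty$ elsewhere. For $s>0$, set
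\[
\Phi(s):=\max_{v\in V}\Big(s\int v-\tfrac12[v]_\kappa^2-\Psi(v)\Big),
\]
and let $c_s$ be the unique maximizer. Then $0\le\Phi(s)\le s^2T_\kappa/2$. The function $\Phi$ is convex, and $\int c_s$ is a subgradient at $s$. So, for almost all $s$,
\begin{equation}\label{eq:Weiss}
s^3\big(\Phi(s)/s^2\big)'=s\Phi'(s)-2\Phi(s)=[c_s]_\kappa^2+2\Psi(c_s)-s\int c_s .
\end{equation}

Let $i=\pm$. Comparison with the competitor $c_s^+$ shows that $c_s\ge0$, so $c_s\in C_\pm$. The functional $\mu_s:=s-(\kappa-\Delta)c_s$ satisfies $\dual{\mu_s}{v-c_s}\le0$ for all $v\in D$. Since $c_s-V_+\subset D$, it is nonnegative. Thus $(c_s,\mu_s,0)$ is a $\kappa$-barrier for $s$. Its cost is $\Gamma_\pm=\dual{\mu_s}{c_s}$, which is the negative of \eqref{eq:Weiss}.

Let $i=0$. As in \eqref{eq:EL}, the triple $(c_s,0,0)$ is a $\kappa$-barrier for $s$, and $s\int c_s=[c_s]_\kappa^2+j(c_s)$. Its cost $\Gamma_0=j(c_s)$ therefore equals \eqref{eq:Weiss}.

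In each case, $\Phi(s)/s^2$ is monotone with values in $[0,T_\kappa/2]$. The integral of the cost against $s^{-3}\dd s$ is thus at most $T_\kappa/2$. Summing over $i$ gives the claim.
\end{proof}

This yields the first main result.

\begin{theorem}[Dini estimate for the Newton remainder]\label{th:Dini}
Let $p$ be admissible. Let $r=2$ if $p>d$, and let $r>1/\beta_p$ if $p\le d$. There is a constant $C=C(\Omega,p,r)$, independent of $\psi$ and $\phi$, such that
\[
\int_0^\infty\omega_p(u;t)^r\,\frac{\mathrm dt}t\le C\qquad\forall u\in H^{-1}(\Omega).
\]
In particular, $\sum_{k\in\mathbb Z}\omega_p(u;2^k)^r\le2^{r+1}C$, and $\omega_p(u;t)\to0$ as $t\to0$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:barrier}, it suffices to prove the integral bound for $e_p(t)/t$. If $p>d$, then Proposition~\ref{prop:dyadic}, Lemma~\ref{lem:Weiss}, and \eqref{eq:T} give
\[
\int_0^\infty\frac{e_p(t)^2}{t^3}\dd t\le C\sum_{n=0}^\infty\gamma_n^{-1}4^{nd/p}4^{-n}<\infty .
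\]

Let $p\le d$. Since $\beta_d=1/2$, we can choose $q>d$ and $\theta<\beta_p/\beta_q$ with $2/\theta<r$. Let $C_1$ be the constant in Lemma~\ref{lem:interp}, and let $\eta\in(0,1]$. If $e_p(t)/t>2C_1\eta^\theta$, then $t':=C_1\eta^{\theta-1}t$ satisfies $e_q(t')/t'>\eta$. The measure $\mathrm dt/t$ is invariant under dilations. By the first case and Chebyshev's inequality, the set of these $t$ therefore has measure at most $C\eta^{-2}$. So the bounded function $e_p(t)/t$ exceeds $x\in(0,2C_1]$ on a set of measure at most $Cx^{-2/\theta}$. As $r>2/\theta$, the layer cake formula gives the integral bound.

The last two assertions hold because $\omega_p(u;s)\ge\omega_p(u;t)/2$ for $t\le s\le2t$.
\end{proof}

\begin{remark}
The $L^q$-part of \cite[Theorem 6.20]{CW} is quantified as well. The proof of Lemma~\ref{lem:Kato} shows that $-\Delta|w|\le|h|$, so $|w-R_Oh|\le2R_\Omega|h|$. If $p>\max(1,d/2)$, $\|h\|_{L^p}\le t$, and $R_O\in DS(u+h)$, then interpolation between $L^2$ and $L^\infty$ gives $\|w-R_Oh\|_{L^q}\le Ct\,\omega_p(u;t)^{2/q}$ for $2\le q<\infty$.
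\end{remark}

\section{The order of semismoothness at almost every load}\label{sec:6}

We now bound $E^\kappa(s)$ by the increment of a bounded monotone function of the load. For quasi-open sets $P,N\subset\Omega$, define
\[
F_\kappa(P,N):=\int_P\tau_\Omega^\kappa\dd b_{P\cap N}^\kappa\in[0,T_\kappa].
\]

\begin{lemma}[monotonicity of $F_\kappa$]\label{lem:F}
Let $P\subset P'$ and $N\subset N'$ be quasi-open.
\begin{enumerate}
\item The measure $\pi:=\one_{P'}b_{P'\cap N}^\kappa-\one_Pb_{P\cap N}^\kappa$ is nonnegative, and
\[
\dual\pi v\le\big(F_\kappa(P',N)-F_\kappa(P,N)\big)^{1/2}[v]_\kappa\qquad\forall v\in V.
\]
\item It holds that $0\le\int(\tau_{P\cap N'}^\kappa-\tau_{P\cap N}^\kappa)\le F_\kappa(P,N)-F_\kappa(P,N')$.
\end{enumerate}
In particular, $F_\kappa$ is nondecreasing in its first and nonincreasing in its second argument.
\end{lemma}

\begin{proof}
The measure $\one_Pb_{P\cap N}^\kappa$ is carried by $P\setminus N$. This set lies in $P'$ and does not meet $P'\cap N$, so $\pi\ge0$ by Lemma~\ref{lem:bal}(ii). Further, $R_\Omega^\kappa\pi\le R_\Omega^\kappa b_{P'\cap N}^\kappa=\tau_\Omega^\kappa-\tau_{P'\cap N}^\kappa\le\tau_\Omega^\kappa$. Hence
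\[
[R_\Omega^\kappa\pi]_\kappa^2=\dual\pi{R_\Omega^\kappa\pi}\le\dual\pi{\tau_\Omega^\kappa}=F_\kappa(P',N)-F_\kappa(P,N),
\]
which proves (i). Assertion (ii) follows from \eqref{eq:torsion}, because $b_{P\cap N}^\kappa\le b_{P\cap N'}^\kappa$ on $\Omega\setminus P$.
\end{proof}

It follows that
\[
M_\kappa(u):=F_\kappa\big(O_-(u),O_+(u)\big)-F_\kappa\big(O_+(u),O_-(u)\big)
\]
is nondecreasing in $u\in V^*$, with $|M_\kappa|\le T_\kappa$. We put
\[
m_\kappa(u;s):=M_\kappa(u+s)-M_\kappa(u-s).
\]
For fixed $u\in V^*$ and $s>0$, we abbreviate
\begin{gather*}
y_\sigma:=S(u+\sigma),\quad\lambda_\sigma:=\lambda(u+\sigma),\quad P_\sigma:=O_+(u+\sigma),\quad N_\sigma:=O_-(u+\sigma),\\
I_\sigma:=P_\sigma\cap N_\sigma,\qquad\underline O:=P_s\cap N_{-s},\qquad\overline O:=P_{-s}\cap N_s .
\end{gather*}
By monotonicity,
\begin{equation}\label{eq:osc}
\operatorname*{osc}_{\sigma,\sigma'\in[-s,s]}F_\kappa(P_\sigma,N_{\sigma'})+\operatorname*{osc}_{\sigma,\sigma'\in[-s,s]}F_\kappa(N_{\sigma'},P_\sigma)=m_\kappa(u;s).
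\end{equation}
Applying Lemma~\ref{lem:F}(ii) to the inclusions $\underline O\subset I_{-s}$ and $I_{-s}\subset\overline O$, we get
\begin{equation}\label{eq:gap}
\int\big(\tau_{\overline O}^\kappa-\tau_{\underline O}^\kappa\big)\le m_\kappa(u;s).
\end{equation}
The function $y_s-y_0$ is nonnegative and belongs to $V(P_0\cap N_s)$. By \eqref{eq:sign} and \eqref{eq:increment}, it satisfies $-\Delta(y_s-y_0)\le s$ on this ideal, with equality on $V(\underline O)$. The function $y_0-y_{-s}$ behaves in the same way on $V(P_{-s}\cap N_0)$. The comparison principle therefore gives
\begin{equation}\label{eq:sandwich}
s\tau_{\underline O}\le y_s-y_0\le s\tau_{\overline O},\qquad s\tau_{\underline O}\le y_0-y_{-s}\le s\tau_{\overline O}.
\end{equation}

\begin{lemma}[$L^1$-remainder]\label{lem:L1}
Let $\|h\|_{L^\infty}<s$. If $O=I(u)$, or if $O$ is quasi-open with $I(u+h)\subset O\subset J(u+h)$, then
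\[
\|S(u+h)-S(u)-R_Oh\|_{L^1}\le2s\,m_0(u;s).
\]
\end{lemma}

\begin{proof}
We first show that $\underline O\subset O\subset\overline O$. By monotonicity, only the inclusion $J(u+h)\subset\overline O$ needs proof. Let $O':=J(u+h)\cap P_s$ and $g:=y_s-S(u+h)\in C_-(u+s)$. On $V(O')$, we have $\lambda(u+h)=0$ and $\lambda_s\ge0$. Thus $g\ge(s-\|h\|_{L^\infty})\tau_{O'}$, and $O'\subset\{g>0\}\subset N_s$. Since $J(u+h)\subset\Omega_K=P_s\cup N_s$, this gives $J(u+h)\subset N_s$. By symmetry, $J(u+h)\subset P_{-s}$.

Let $\rho:=S(u+h)-S(u)-R_Oh$. From $y_{-s}\le S(u+h)\le y_s$ and \eqref{eq:sandwich}, we get $|\rho|\le2s\tau_{\overline O}$. Moreover, $(\rho,v)=0$ for $v\in V(\underline O)$, because $\underline O\subset I(u)\cap I(u+h)$. The comparison principle yields $2s\tau_{\overline O}\pm\rho\ge2s\tau_{\underline O}$, and \eqref{eq:gap} gives the claim.
\end{proof}

\begin{proposition}[barriers from shifted loads]\label{prop:shift}
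For all $u\in V^*$, $\kappa\ge0$, and $s>0$, it holds that $E^\kappa(s)\le9s^2m_\kappa(u;s)$.
\end{proposition}

\begin{proof}
Let $m:=m_\kappa(u;s)$ and $c:=s\tau_{\underline O}^\kappa$. By \eqref{eq:sandwich}, $c\in C_+(u)\cap C_-(u)$, so $\Gamma_i(c,0)=0$ for all $i$. We show that $(c,0,3s\sqrt m)$ is a $\kappa$-barrier for $s$. It suffices to consider test functions $0\le v\in V(\Omega_K)$, as $j_u(v)=\infty$ for all other $v\in V_+$.

\emph{Step 1: a lower bound for $j_u$.} The curve $\sigma\mapsto y_\sigma\in V$ is Lipschitz. It is thus differentiable almost everywhere and is the integral of its derivative. The monotone function $\sigma\mapsto M_0(u+\sigma)$ is continuous outside a countable set. Lemma~\ref{lem:L1}, applied at $u+\sigma$, therefore identifies the derivative as $\tau_{I_\sigma}$ for almost all $\sigma$. Hence
\[
\lambda_0-\lambda_s=\int_0^sb_{I_\sigma}\dd\sigma,\qquad\lambda_{-s}-\lambda_0=\int_0^sb_{I_{-\sigma}}\dd\sigma .
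\]
Put $z_1:=\min(v,n\tau_{P_s})$ and $z_2:=\min(v,n\tau_{N_{-s}})$. Then $|z_1-z_2|\le v$, and $\dual{\lambda_s}{z_1}\ge0\ge\dual{\lambda_{-s}}{z_2}$ by \eqref{eq:sign}. So
\[
j_u(v)\ge\dual{\lambda_0}{z_1-z_2}\ge\dual{\lambda_0-\lambda_s}{z_1}+\dual{\lambda_{-s}-\lambda_0}{z_2}.
\]
Monotone convergence as $n\to\infty$ gives
\begin{equation}\label{eq:jlower}
j_u(v)\ge\int_0^s\Big(\int_{P_s}v\dd b_{I_\sigma}+\int_{N_{-s}}v\dd b_{I_{-\sigma}}\Big)\dd\sigma .
\end{equation}

\emph{Step 2: a decomposition of the constant load.} Fix $\sigma\in(0,s)$ and put $O:=P_{-\sigma}\cap N_\sigma$. Since $P_{-\sigma}\cup N_\sigma=\Omega_K$ and $b_O^\kappa(O)=0$,
\[
\int v=a_\kappa(\tau_O^\kappa,v)+\int_{P_{-\sigma}}v\dd b_O^\kappa+\int_{N_\sigma}v\dd b_O^\kappa .
\]
We have $\underline O\subset O\subset\overline O$. By \eqref{eq:torsion} and \eqref{eq:gap}, the first term is at most $a_\kappa(\tau_{\underline O}^\kappa,v)+\sqrt m\,[v]_\kappa$. For the second term, Lemma~\ref{lem:F}(i) for $P_s\subset P_{-\sigma}$ and \eqref{eq:osc} give
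\[
\int_{P_{-\sigma}}v\dd b_O^\kappa\le\int_{P_s}v\dd b_{P_s\cap N_\sigma}^\kappa+\sqrt m\,[v]_\kappa .
\]
Lemma~\ref{lem:F}(i) for $P_s\subset P_\sigma$ and Lemma~\ref{lem:bal}(ii) show that $\one_{P_s}b_{P_s\cap N_\sigma}^\kappa\le b_{I_\sigma}^\kappa\le b_{I_\sigma}$. The third term is treated in the same way, using $N_{-s}\subset N_{-\sigma}\subset N_\sigma$. Altogether,
\[
\int v\le a_\kappa(\tau_{\underline O}^\kappa,v)+3\sqrt m\,[v]_\kappa+\int_{P_s}v\dd b_{I_\sigma}+\int_{N_{-s}}v\dd b_{I_{-\sigma}} .
\]
Integrating over $\sigma\in(0,s)$ and using \eqref{eq:jlower} gives the barrier inequality.
\end{proof}

We can now prove the second main result. Here, $\mathcal H^\delta$ is the $\delta$-dimensional Hausdorff measure.

\begin{theorem}[generic order of semismoothness]\label{th:order}
Let $u\in H^{-1}(\Omega)$. There are sets $Z_\alpha\subset\R$, $0<\alpha\le1/2$, with $\mathcal H^{2\alpha}(Z_\alpha)=0$ and the following properties. (In particular, $Z_{1/2}$ is a Lebesgue null set.)
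\begin{enumerate}
\item If $\sigma\notin Z_\alpha$ and $p>d(1+\alpha)$, then $\omega_p(u+\sigma;t)=O(t^\alpha)$ as $t\to0$.
\item If $\sigma\notin Z_{1/2}$ and $p\le3d/2$ is admissible, then $\omega_p(u+\sigma;t)=O(t^\alpha)$ as $t\to0$ for all
\[
\alpha<\frac{\beta_p}{1+1/p}=\frac{(d+2)p-2d}{2d(p+1)} .
\]
\item If $\sigma\notin Z_{1/2}$, then there is $C>0$ such that
\[
\|S(u+\sigma+h)-S(u+\sigma)-R_Oh\|_{L^1}\le C\|h\|_{L^\infty}^2
\]
for all $h\in L^\infty$ and all quasi-open $O$ with $I(u+\sigma+h)\subset O\subset J(u+\sigma+h)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:T}, the function $M(\sigma):=\sum_n\gamma_n4^nM_{\kappa_n}(u+\sigma)$ is bounded, and it is nondecreasing. Define
\[
A_\alpha(\sigma):=\sup_{s>0}s^{-2\alpha}\big(M(\sigma+s)-M(\sigma-s)\big),\qquad Z_\alpha:=\{\sigma\mid A_\alpha(\sigma)=\infty\}.
\]
Let $L>0$. Each point of $Z_\alpha$ is the center of a compact interval, of some radius $s$, on which $M$ increases by more than $Ls^{2\alpha}$. Vitali's covering lemma provides disjoint intervals of this kind whose fivefold enlargements cover $Z_\alpha$. Their radii satisfy $\sum_is_i^{2\alpha}\le C/L$. Letting $L\to\infty$ shows that $\mathcal H^{2\alpha}(Z_\alpha)=0$.

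Now let $\sigma\notin Z_\alpha$, and let $e_p$ refer to the load $u+\sigma$. Every summand of $M$ is nondecreasing, so
\begin{equation}\label{eq:mbound}
m_{\kappa_n}(u+\sigma;s)\le A_\alpha(\sigma)\,\gamma_n^{-1}4^{-n}s^{2\alpha}\qquad\forall n\ge0,\ s>0 .
\end{equation}
Propositions~\ref{prop:dyadic} and~\ref{prop:shift} give
\[
e_p(t)^2\le CA_\alpha(\sigma)\,t^{2+2\alpha}\sum_{n=0}^\infty\gamma_n^{-2-2\alpha}\,4^{n(d(1+\alpha)/p-1)} .
\]
The series converges for $p>d(1+\alpha)$, and (i) follows from Proposition~\ref{prop:barrier}.

For (ii), take $q$ slightly larger than $3d/2$, so that $e_q(t)\le Ct^{3/2}$. Lemma~\ref{lem:interp} with $\eta=t^{1/(3-\theta)}$ gives $e_p(t)\le Ct^{1+\theta/(3-\theta)}$ for $t\le1$. As $\theta\uparrow\beta_p/\beta_q$ and $q\downarrow3d/2$, the number $\theta/(3-\theta)$ tends to $\beta_p/(3\beta_{3d/2}-\beta_p)=\beta_p/(1+1/p)$.

Assertion (iii) follows from Lemma~\ref{lem:L1} with $s=2\|h\|_{L^\infty}$ and \eqref{eq:mbound} with $n=0$.
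\end{proof}

\section{Optimality of the exponents}\label{sec:7}

The following examples lie within both settings of \cite{CW}. Their lower bounds hold for every $G\in DS(u+h)$, so a more careful selection of the derivative would not help. We write $B_\rho$ for the ball of radius $\rho$ centered at the origin.

\begin{assumption}[standing assumptions for Section~\ref{sec:7}]
We have $\Omega=B_4\subset\R^d$, $\psi\equiv-1$, and either $\phi\equiv1$ or $\phi\equiv\infty$. The exponent $p$ is admissible.
\end{assumption}

\begin{theorem}[optimality]\label{th:sharp}\leavevmode
\begin{enumerate}
\item If $0<r<\max(2,1/\beta_p)$, then there is $u\in L^\infty$ with $\int_0^1\omega_p(u;t)^r\dd t/t=\infty$.
\item If $\alpha>\min(1/2,\beta_p/(1+1/p))$, then there is $u\in L^\infty$ such that
\[
\limsup_{t\to0}t^{-\alpha}\omega_p(u+\sigma;t)=\infty\qquad\forall\sigma\in[0,1).
\]
\end{enumerate}
\end{theorem}

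\begin{proof}
All loads below are bounded and satisfy $S(u)\le0$. By the Lewy--Stampacchia inequalities (see \cite[Lemma 6.4]{CW}), $\lambda:=\lambda(u)$ is then a bounded nonnegative function that vanishes on $\{S(u)>-1\}$. Let $w\in V$ satisfy $0\le w\le1/2$ and $\Delta w\in L^\infty$, and put $h:=\lambda\one_{\{w>0\}}-\Delta w$. Then $S(u+h)=S(u)+w$, with multiplier $\lambda\one_{\{w=0\}}$, and $\{w>0\}\subset I(u+h)$. Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:lower}
\|w-Gh\|\ge\frac1{\|v\|}\int\lambda v\qquad\text{for }0\ne v\in V(\{w>0\}),\ G\in DS(u+h).
\end{equation}
We use this in two ways.

\emph{Balls.} Suppose that $\lambda$ equals a constant $a>0$ on a ball $B$. Let $w$ be a smooth function that is positive exactly on $B$, scaled so that $|h|\le2a\one_B$. Then $v=\tau_B$ in \eqref{eq:lower} gives
\begin{equation}\label{eq:ball}
\omega_p(u;t)\gtrsim|B|^{\beta_p}\qquad\text{for }2a|B|^{1/p}\le t\le4a|B|^{1/p}.
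\end{equation}

\emph{Shells.} Suppose that $\lambda$ is radial, positive a.e.\ on $B_\rho\setminus B_{\rho/2}$, and zero outside $B_\rho$, where $\rho<4$. Put $\Lambda(\varrho):=\int_{\{|x|>\varrho\}}\lambda$, and let $\rho/2\le\varrho<\varrho+\delta<\rho$. Fix $\chi\in C_c^\infty(\Omega;[0,1])$ with $\chi=1$ on $B_\rho$. Let $z$ be the radial solution of $\Delta z=\lambda\one_{\{|x|>\varrho\}}$ that vanishes on $B_\varrho$. It is positive for $|x|>\varrho$, and $|z|+|\nabla z|\le C\Lambda(\varrho)$ on $\Omega$. If $\Lambda(\varrho)$ is small, we may take $w=\chi z$. Then $h=-2\nabla\chi\cdot\nabla z-z\Delta\chi$ satisfies $\|h\|_{L^p}\le C\Lambda(\varrho)$. The function $v:=\chi\min(1,(|x|-\varrho)^+/\delta)$ has $\|v\|\le C\delta^{-1/2}$, so \eqref{eq:lower} gives
\begin{equation}\label{eq:shell}
\omega_p(u;t)\gtrsim\delta^{1/2}\,\frac{\Lambda(\varrho+\delta)}{\Lambda(\varrho)}\qquad\text{for }C\Lambda(\varrho)\le t\le2C\Lambda(\varrho).
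\end{equation}

Fix $\hat y\in C_c^\infty(\Omega;[-1,0])$ with $\hat y=-1$ on $B_3$. If $\lambda\ge0$ is bounded and vanishes outside $B_3$, then $u:=-\Delta\hat y-\lambda$ has the state $\hat y$ and the multiplier $\lambda$. We also use that countably many balls of sufficiently small total volume can be placed disjointly in $B_3$. (Enclose them in dyadic cubes and insert these in order of decreasing size.)

\emph{Proof of (i) for $r<2$.} Choose radii $1=\varrho_1<\varrho_2<\dots$ with limit $2$ such that $\varrho_{k+1}-\varrho_k$ is proportional to $k^{-2/r}$. Let $\lambda$ be constant with mass $2^{-k}$ on $B_{\varrho_{k+1}}\setminus B_{\varrho_k}$, and zero elsewhere. This function is bounded. For large $k$, \eqref{eq:shell} gives $\omega_p(u;t)^r\gtrsim1/k$ on $[C2^{1-k},C2^{2-k}]$. So the integral diverges.

\emph{Proof of (i) for $r<1/\beta_p$.} Choose disjoint balls $B^k\subset B_3$ with volumes proportional to $k^{-1/(r\beta_p)}$. Let $\lambda:=\sum_k2^{-k-1}|B^k|^{-1/p}\one_{B^k}$, which is bounded. By \eqref{eq:ball}, we have $\omega_p(u;t)^r\gtrsim1/k$ on $[2^{-k},2^{1-k}]$, and the integral diverges again.

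\emph{Proof of (ii) for $\alpha>1/2$.} Let $u\equiv-d-1$ and $a:=d+1-\sigma>d$. Then
\[
S(u+\sigma)(x)=-1+a\int_\rho^{\max(|x|,\rho)}\frac{s^d-\rho^d}{d\,s^{d-1}}\dd s,
\]
where $\rho\in(0,4)$ is determined by the boundary condition. The multiplier is $a\one_{B_\rho}$. Estimate \eqref{eq:shell} with $\varrho=\rho-2\delta$ gives $\omega_p(u+\sigma;t)\gtrsim t^{1/2}$ for small $t$.

\emph{Proof of (ii) for $\alpha>\beta_p/(1+1/p)$.} For $n\ge1$ and $1\le i\le2^n$, choose balls $B^{n,i}$ of volume $\delta_0n^{-2}2^{-n}$. For small $\delta_0>0$, we can arrange that the concentric balls of twice the radius are disjoint subsets of $B_3$. Fix $0\le\eta\in C_c^\infty(B_2)$ with $-\Delta\eta\ge1$ on $B_1$. Define
\[
u:=-(i+1)2^{-n}\ \text{ on }B^{n,i},\qquad u:=-1-\|\Delta\eta\|_{L^\infty}-\|\Delta\hat y\|_{L^\infty}\ \text{ elsewhere}.
\]
Given $\sigma\in[0,1)$ and $n$, let $B:=B^{n,i}$ with $(i-1)2^{-n}\le\sigma<i2^{-n}$. On $B$, we have $u+\sigma=-a$ with $0<a\le2^{1-n}$. Consider
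\[
g:=\hat y+\sum_{B'\ne B}\varrho_{B'}^2\,\eta\big((\cdot-x_{B'})/\varrho_{B'}\big),
\]
where $B'$ runs through all other balls of the family, with centers $x_{B'}$ and radii $\varrho_{B'}$. The series converges in $H^2(\Omega)$. For small $\delta_0$, we have $-1\le g\le0$. Moreover, $-\Delta g\ge u+\sigma$ in $\Omega$ and $g=-1$ on $B$. Testing \eqref{eq:VI} with $\min(S(u+\sigma),g)$ gives $S(u+\sigma)\le g$. Hence $S(u+\sigma)=-1$ and $\lambda(u+\sigma)=a$ on $B$. By \eqref{eq:ball}, there is $t_n\le C2^{-n(1+1/p)}$ with $\omega_p(u+\sigma;t_n)\gtrsim(n^{-2}2^{-n})^{\beta_p}$. Letting $n\to\infty$ proves the claim.
\end{proof}

\section{Quadratic convergence in an example from optimal control}\label{sec:8}

We return to the model problem of \cite[section 7]{CW}, with a desired state $y_D\in L^2$:
\begin{equation}\label{eq:M}\tag{M}
\text{Minimize}\quad\tfrac12\|y-y_D\|_{L^2}^2+\tfrac\nu2\|u\|^2\quad\text{subject to}\quad y\in V,\ u\in K,\ -\Delta y=u .
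\end{equation}

\begin{assumption}[standing assumptions for Section~\ref{sec:8}]
The set $\Omega\subset\R^d$, $d\le3$, is a bounded Lipschitz domain, and $\nu>0$. The obstacles belong to $C(\bar\Omega)\cap H^1(\Omega)$, have Laplacians in $L^2$, and satisfy $\psi<\phi$ on $\bar\Omega$ and $\psi<0<\phi$ on $\partial\Omega$.
\end{assumption}

Under these assumptions, $S$ is Lipschitz from $L^2$ to $C_0(\Omega)$ \cite[Lemma 6.4]{CW}. The operator $R:=R_\Omega=(-\Delta)^{-1}$ is bounded from $L^2$ to $L^\infty$ and, by duality, from $L^1$ to $L^2$. By \cite[Theorem 7.2]{CW}, the optimal state $\bar y$ is the unique zero of
\[
Q\colon L^2\to L^2,\qquad Q(y):=y-RS\big(\nu^{-1}R(y_D-y)\big).
\]
With $z_i:=\nu^{-1}R(y_D-y_i)$, the semismooth Newton method \cite[Algorithm 7.4]{CW} is of the form
\begin{equation}\label{eq:Newton}
y_{i+1}=y_i-H_i^{-1}Q(y_i),\qquad H_i:=\Id+\nu^{-1}RR_{O_i}R,\qquad I(z_i)\subset O_i\subset J(z_i).
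\end{equation}
Since $H_i\ge\Id$ as a quadratic form on $L^2$, its inverse has norm at most $1$. The method is shown to converge locally $q$-superlinearly in \cite[Theorem 7.5]{CW}. We improve this for a set of desired states that is prevalent in the sense of \cite{HSY}, and in particular dense.

\begin{theorem}[generic $q$-quadratic convergence]\label{th:Newton}
There is a finite-dimensional space $X\subset L^\infty$, depending only on $\Omega$ and $\nu$, with the following property. For every $y_D\in L^2$ and almost every $x\in X$, the iterates \eqref{eq:Newton} and the optimal state $\bar y$ for the desired state $y_D+x$ satisfy
\[
\|y_{i+1}-\bar y\|_{L^2}\le C\|y_i-\bar y\|_{L^2}^2 .
\]
The constant $C$ does not depend on $i$, on the initial guess, or on the sets $O_i$.
\end{theorem}

\begin{proof}
Call $z\in L^2$ \emph{good} if $m_0(z;s)=O(s)$ as $s\to0$. Since $m_0$ is bounded, we then have $m_0(z;s)\le Cs$ for all $s>0$.

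\emph{Step 1: it suffices that $\bar z:=\nu^{-1}R(y_D+x-\bar y)$ is good.} With $h:=z_i-\bar z=-\nu^{-1}R(y_i-\bar y)$, the iteration reads
\[
y_{i+1}-\bar y=H_i^{-1}R\big(S(\bar z+h)-S(\bar z)-R_{O_i}h\big).
\]
If $\bar z$ is good, Lemma~\ref{lem:L1} bounds the $L^2$-norm of this by $C\|h\|_{L^\infty}^2\le C\|y_i-\bar y\|_{L^2}^2$.

\emph{Step 2: $z$ is good if $M_0(z+s\tau_\Omega)-M_0(z-s\tau_\Omega)=O(s)$.} Choose $\chi\in C_c^\infty(\Omega)$ such that $S(z)$ keeps a positive distance from both obstacles on $\{\chi\ne1\}$. The function $k:=-\Delta(\chi\tau_\Omega)$ belongs to $C_c^\infty(\Omega)$, so $|k|\le C\tau_\Omega$. For small $|s|$, the function $S(z+sk)+s(1-\chi)\tau_\Omega$ lies in $K$ and has the same contact sets as $S(z+sk)$. Its multiplier for the load $z+s$ is $\lambda(z+sk)$, so it equals $S(z+s)$. As $M_0$ depends only on the contact sets, we get $M_0(z+s)=M_0(z+sk)$. The claim follows from the monotonicity of $M_0$.

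\emph{Step 3: construction of $X$.} Let $\Pi$ be the $L^2$-projection onto the first $n$ Dirichlet eigenfunctions, and let $\kappa$ be the next eigenvalue. The identity $R=R_\Omega^\kappa(\Id+\kappa R)$ and \eqref{eq:resolvent} show that $R(\Id-\Pi)\colon L^2\to L^\infty$ has norm at most $C\kappa^{d/4-1}$. Put $U(\xi):=RS(\nu^{-1}R\xi)$. We fix $n$, depending only on $\Omega$ and $\nu$, such that $(\Id-\Pi)U\colon L^2\to L^\infty$ has Lipschitz constant at most $\frac15|\Omega|^{-1/2}$. Let $X$ be spanned by the constant $1$ and the first $n$ eigenfunctions.

For $a\in X$, the contraction principle gives a unique $\xi(a)\in L^2$ with
\[
\xi(a)+(\Id-\Pi)U(\xi(a))=y_D+a .
\]
For $a,a'\in X$, subtraction yields
\[
\|\xi(a+a')-\xi(a)\|_{L^2}\le\tfrac54\|a'\|_{L^2},\qquad\|\xi(a+a')-\xi(a)-a'\|_{L^\infty}\le\tfrac14\|a'\|_{L^\infty}.
\]
So $z(a):=\nu^{-1}R\xi(a)$ satisfies
\begin{equation}\label{eq:cone}
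z(a+a')\ge z(a)+\frac{\|a'\|_{L^\infty}}{4\nu}\,\tau_\Omega\qquad\text{whenever }a'\ge\tfrac12\|a'\|_{L^\infty}.
\end{equation}
These $a'$ form a cone with nonempty interior in $X$. In a basis taken from this cone, the function $a\mapsto M_0(z(a))$ is nondecreasing in each coordinate. Real functions on a Euclidean space with this property are differentiable almost everywhere \cite{CC}. At a point $a$ of differentiability, \eqref{eq:cone} with the constant $a'=4\nu s$ and Step 2 show that $z(a)$ is good. So $z(a)$ is good for all $a$ outside a null set $Z\subset X$.

\emph{Step 4: conclusion.} The map $\Xi\colon X\to X$, $\Xi(a):=a+\Pi U(\xi(a))$, is Lipschitz, so $\Xi(Z)$ is a null set. Let $x\in X\setminus\Xi(Z)$, and put $\bar\xi:=y_D+x-\bar y$. The optimality condition reads $\bar\xi+U(\bar\xi)=y_D+x$. For $a:=x-\Pi U(\bar\xi)\in X$, this means that $\bar\xi=\xi(a)$ and $x=\Xi(a)$. Hence $a\notin Z$, and $\bar z=z(a)$ is good. Step 1 finishes the proof.
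\end{proof}

\end{document}
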